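# How Often Does One School Choice Mechanism Rank Dominate Another? Tight Bounds for Uniform Markets with Large Schools

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mennle and Seuken use rank dominance to order three school choice mechanisms by student welfare: the classic *Boston mechanism (BM)*, the *adaptive Boston mechanism (ABM)*, and *Deferred Acceptance (DA)*. We determine how often this comparison applies in the model of their rank dominance simulations. It has $n$ truthful students with uniformly random preferences, a single priority order, and a fixed number $m$ of schools with $n/m$ seats each. First, for $m\ge5$, ABM strictly rank dominates DA with probability $\Theta(n^{-(m-2)/2})$, and DA strictly rank dominates ABM with probability of the *same* order. Second, for $m\ge 5$, BM strictly rank dominates ABM with probability $\Theta(n^{-1/2})$, which proves a conjecture of Mennle and Seuken, and the reverse has probability $\Theta(n^{-1})$. Third, for $m\ge3$, we average assignments over the single uniform lottery. Their theorem that DA almost never weakly rank dominates ABM then also holds with the two mechanisms exchanged, and the two probabilities are asymptotically equal.

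## 1 Introduction

School districts often judge an assignment by how many students receive one of their top $k$ choices. An assignment that does at least as well as another for every $k$ *rank dominates* it. In that case an administrator can choose between the two without weighing first choices against last choices. The usefulness of this criterion depends on how often it gives an answer.

### 1.1 The Hierarchy of BM, ABM, and DA

Mennle and Seuken (2014) argue that, under truthful reporting, student welfare is highest under BM, intermediate under ABM, and lowest under DA. Their evidence from rank dominance differs across the three pairs.

- For BM and DA, they prove that DA never strictly rank dominates BM (their Theorem 1).
- For ABM and DA, both directions occur. They prove that under the single uniform lottery DA weakly rank dominates ABM at a vanishing share of profiles (their Theorem 2).
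- For BM and ABM, both directions occur as well. They rely on simulations and leave a theoretical comparison open, even in the limit. They conjecture that the share of profiles at which BM strictly rank dominates ABM tends slowly to zero (their Section 4.5).

These findings suggest two improvements. One might hope that a Boston mechanism rank dominates DA at a non-vanishing share of profiles. Failing that, one might hope that the exceptions to the hierarchy become negligible among the profiles where a comparison is possible. We show that, with five or more schools, neither improvement is possible.

### 1.2 A Motivating Example

Consider five schools $a,b,c,y,z$ with one seat each and five students with priority order $1\succ\dots\succ5$. Student 1 ranks $y$ first, student 2 ranks $z$ first, and

$$P_3: y\succ z\succ a\succ b\succ c,\qquad P_4: y\succ a\succ b\succ z\succ c,\qquad P_5: y\succ z\succ b\succ c\succ a.$$

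The numbers of students who receive one of their top $k$ choices are:

| Mechanism | $k=1$ | $k=2$ | $k=3$ | $k=4$ | $k=5$ |
|---|---|---|---|---|---|
| BM | 2 | 3 | 4 | 4 | 5 |
| ABM | 2 | 2 | 4 | 4 | 5 |
| DA | 2 | 2 | 4 | 5 | 5 |

DA strictly rank dominates ABM, and only the last three students are responsible. The same can happen in a large market if $y$ and $z$ fill at almost the same time and $a,b,c$ each keep one seat until the end. We will see that *any* rank dominance between DA and a Boston mechanism, in either direction, essentially requires a coincidence of this kind.

### 1.3 Contributions

Fix $m\ge5$ schools with $n/m$ seats each and a single priority order. The following table gives the share of profiles at which the row mechanism strictly rank dominates the column mechanism (Theorems 1 and 2). The zero is due to Mennle and Seuken.

| | BM | ABM | DA |
|---|---|---|---|
| **BM** | | $\Theta(n^{-1/2})$ | $\Theta(n^{-(m-2)/2})$ |
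| **ABM** | $\Theta(n^{-1})$ | | $\Theta(n^{-(m-2)/2})$ |
| **DA** | $0$ | $\Theta(n^{-(m-2)/2})$ | |

For assignments averaged over the single uniform lottery, comparisons with DA are rarer still. In large markets with $m\ge3$ equal schools, DA is incomparable with both Boston mechanisms at *every* nearly uniform profile, unless all students can have their first choices (Theorem 3). For equal capacities and fixed $m$, this gives the exact rate in Theorem 2 of Mennle and Seuken, and the same rate for its mirror image (Corollary 1).

## 2 Related Work

Abdulkadiroğlu and Sönmez (2003) introduced the mechanism design approach to school choice, and Featherstone (2011) formalized rank dominance. Harless (2015) and Dur (2019) studied the adaptive Boston mechanism. The work closest to ours is that of Mennle and Seuken (2014), who also gave the first examples we know of in which DA rank dominates ABM, or ABM rank dominates BM.

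Other work describes rank distributions in different large markets. Arnosti (2016) obtained single crossing results in continuum models, so the idea that gains at the top are paid for at the bottom is not new. Pritchard and Wilson (2023) derived the limiting rank distributions of BM, ABM, and serial dictatorship for unit capacities. Ortega (2026) showed that the expected average ranks under BM, ABM, and DA have the same leading term for unit capacities, and extended this to bounded capacities for BM and DA. Ashlagi and Nikzad (2020) and Allman, Ashlagi, and Nikzad (2023) used rank dominance to compare tie-breaking rules within DA. Our question concerns the joint outcome of two mechanisms at the same profile, and its answer is determined by rare profiles that limits and expectations do not detect.

The weights in Section 4.1 come from the coupon collector analysis of DA by Wilson (1972) and Knuth (1976), which Ortega (2026) adapted to the Boston mechanisms. One step of Appendix D uses that argument directly. Our main tool, Lemma 1, is a deterministic counterpart whose error depends only on the parts of the priority order where two assignments differ.

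## 3 Preliminaries

**Preferences.** There are $m\ge3$ schools with $q$ seats each and $n=mq$ students. Each student $i$ truthfully reports a strict order $P_i$ over all schools, her *list*. A *share of profiles* is a probability under independent, uniformly random lists. Asymptotic statements refer to $q\to\infty$ with $m$ fixed. Implied constants, and the positive constants $C$ and $\gamma$, depend only on $m$ and may change from line to line.

**Priorities.** All schools use the same priority order $\pi$. By symmetry, shares do not depend on $\pi$, so we number the students in order of priority.

**Mechanisms.** With a single priority order, DA is a serial dictatorship: students in turn take their best school with a free seat. BM and ABM work in rounds, in which schools permanently accept applicants by priority until they are full. In round $k$ of BM, each unassigned student applies to her $k$th choice. In each round of ABM, she applies to her best school that has a free seat at the start of that round. We write $\varphi^\pi(P)$ for the assignment of mechanism $\varphi$, and $\varphi^{\mathbb U}(P)$ for its average over all $n!$ priority orders.

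**Rank dominance.** Let $c_k^x$ be the expected number of students who receive one of their top $k$ choices under the assignment $x$. Then $x$ *weakly rank dominates* $y$ if $c^x_k\ge c^y_k$ for all $k$. The dominance is *strict* if one of these inequalities is strict. Two assignments are *comparable* if one weakly rank dominates the other. Let $\rho_n(\varphi,\psi)$ be the share of profiles $P$ at which $\varphi^\pi(P)$ strictly rank dominates $\psi^\pi(P)$.

## 4 Rank Dominance for a Fixed Priority Order

### 4.1 An Obstacle to Rank Dominance

Charge a student who receives her $k$th choice the cost

$$g(k)=\frac1m+\frac1{m-1}+\dots+\frac1{m-k+1},$$

and let $W^x$ be the expected total cost of $x$. Then

$$W^y-W^x=\sum_{k=1}^{m-1}\frac{c^x_k-c^y_k}{m-k}.$$

If $x$ and $y$ are comparable, all terms have the same sign, and so

$$|c_k^x-c_k^y|\le m\,|W^x-W^y|\quad\text{for all }k. \tag{1}$$

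In Appendix A we show that the three mechanisms have nearly the same total cost when lists are evenly mixed along the priority order. Their assignments can then be comparable only if their rank distributions are nearly equal.

### 4.2 Comparing the Boston Mechanisms and DA

**Theorem 1.** *Let $m\ge3$ and $\varphi\in\{\mathrm{BM},\mathrm{ABM}\}$.*

1. *The share of profiles at which $\varphi^\pi$ and $\mathrm{DA}^\pi$ are comparable is $\Theta(n^{-(m-2)/2})$, and so is $\rho_n(\varphi,\mathrm{DA})$.*
2. *If $m\ge5$, then also $\rho_n(\mathrm{DA},\mathrm{ABM})=\Theta(n^{-(m-2)/2})$.*

*Proof Outline (formal proof in Appendix B).* If some school fills under DA long after the first school and long before the last, then DA loses many first choices, and (1) fails. Comparability therefore forces the schools to fill in two tight groups. This amounts to $m-2$ coincidences, each with probability of order $n^{-1/2}$. For the lower bounds, we impose these coincidences and append a small example to the priority order. ∎

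Thus, for $m\ge5$, DA strictly rank dominates ABM at a non-vanishing fraction of the profiles where the two are comparable. Theorem 1 of Mennle and Seuken does not extend to ABM even in this asymptotic sense.

### 4.3 Comparing BM and ABM

**Theorem 2.** *If $m\ge4$, then $\rho_n(\mathrm{BM},\mathrm{ABM})=\Theta(n^{-1/2})$. If $m\ge5$, then $\rho_n(\mathrm{ABM},\mathrm{BM})=\Theta(n^{-1})$.*

*Proof Outline (formal proof in Appendix C).* The mechanisms agree until skipping a school becomes possible. If two schools are open at that point, then ABM cannot strictly dominate, and dominance by BM requires one coincidence in the numbers of free seats. If more schools are open, then dominance by ABM requires two coincidences, and dominance by BM requires two coincidences up to an error of order $n^{1/4}$. Two constructions give matching lower bounds. ∎

The first statement proves the conjecture of Mennle and Seuken. Together, the two statements supply the limit comparison that they left open: for $m\ge5$, given that one Boston mechanism strictly rank dominates the other, the dominant one is BM with probability $1-\Theta(n^{-1/2})$.

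*Remark.* Strictness is essential here. If only one school is ranked first by fewer than $q$ students, then BM and ABM coincide for every priority order. By the central limit theorem, the share of such profiles does not vanish.

## 5 Rank Dominance under the Single Uniform Lottery

A profile is *$\delta$-uniform* if each list is submitted by a fraction of students within $\delta$ of $1/m!$. It is *conflict-free* if each school is ranked first by exactly $q$ students. At conflict-free profiles, all three mechanisms give everyone her first choice.

**Theorem 3.** *For each $m\ge3$ there are $\delta>0$ and $n_0$ such that the following hold at every $\delta$-uniform profile $P$ with $n\ge n_0$.*

1. *Unless $P$ is conflict-free, $\mathrm{DA}^{\mathbb U}(P)$ is comparable with neither $\mathrm{BM}^{\mathbb U}(P)$ nor $\mathrm{ABM}^{\mathbb U}(P)$.*
2. *$\mathrm{ABM}^{\mathbb U}(P)$ does not strictly rank dominate $\mathrm{BM}^{\mathbb U}(P)$.*

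*Proof Outline (formal proof in Appendix D).* If excess demand is large, we average the estimates behind Theorem 1 over the lottery. If it is bounded, only the last few students in the lottery matter. Their lists are almost independent and uniform, and the difference in expected cost tends to zero. In both cases the gap in first choices violates (1). Part 2 follows from an exchange argument. ∎

**Corollary 1.** *Let $m\ge3$ and $\varphi\in\{\mathrm{BM},\mathrm{ABM}\}$. The share of profiles at which $\mathrm{DA}^{\mathbb U}$ weakly rank dominates $\varphi^{\mathbb U}$, and the share at which $\varphi^{\mathbb U}$ weakly rank dominates $\mathrm{DA}^{\mathbb U}$, are both*

$$\frac{n!}{(q!)^m\,m^n}+O(\exp(-\gamma n))\;\sim\;\frac{m^{m/2}}{(2\pi n)^{(m-1)/2}}.$$

*The share at which $\varphi^{\mathbb U}$ strictly rank dominates $\mathrm{DA}^{\mathbb U}$ is $\exp(-\Theta(n))$.*

*Proof.* The first term is the share of conflict-free profiles. By Hoeffding's inequality, all but an exponentially small share of profiles are $\delta$-uniform. Theorem 3 and Stirling's formula therefore give everything except the last lower bound.

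Since there are $(m!)^n$ profiles, one example for each $q$ suffices. Let $q+1$ lists begin with $a\succ b\succ c$, let $q$ begin with $b\succ a\succ c$, let $q-1$ begin with $c$, and let $q$ begin with each other school. For every priority order, each mechanism assigns exactly one third choice and nothing worse. BM and ABM assign no second choices, but DA does with positive probability. ∎

## 6 Conclusion

In uniform markets with a fixed number of large, equal schools, strict rank dominance between BM, ABM, and DA at a given single priority order disappears. For $m\ge5$ we have determined the rate for every ordered pair. Among the profiles where strict dominance remains, BM almost always beats ABM, but ABM does not almost always beat DA.

Our constants depend on $m$, and we have not optimized them. The results therefore do not conflict with the frequencies that Mennle and Seuken observe for $m=10$ and $n\le1000$. They show that these frequencies do not persist. We have not treated correlated preferences, multiple priority orders, or a growing number of schools. We have also not determined how often $\mathrm{BM}^{\mathbb U}$ strictly rank dominates $\mathrm{ABM}^{\mathbb U}$.

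## References

- Abdulkadiroğlu, A., and T. Sönmez (2003). School choice: A mechanism design approach. *American Economic Review* 93, 729–747.
- Allman, M., I. Ashlagi, and A. Nikzad (2023). On rank dominance of tie-breaking rules. *Theoretical Economics* 18, 707–748.
- Arnosti, N. (2016). Centralized clearinghouse design: A quantity-quality tradeoff. Working paper.
- Ashlagi, I., and A. Nikzad (2020). What matters in school choice tie-breaking? How competition guides design. *Journal of Economic Theory* 190, 105120.
- Dur, U. (2019). The modified Boston mechanism. *Mathematical Social Sciences* 101, 31–40.
- Featherstone, C. (2011). A rank-based refinement of ordinal efficiency and a new (but familiar) class of ordinal assignment mechanisms. Working paper.
- Harless, P. (2015). Immediate acceptance with or without skips? Comparing school assignment procedures. Working paper, revised 2019.
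- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 13–30.
- Knuth, D. (1976). *Mariages stables*. Presses de l'Université de Montréal.
- McVitie, D., and L. Wilson (1971). The stable marriage problem. *Communications of the ACM* 14, 486–490.
- Mennle, T., and S. Seuken (2014). Trade-offs in school choice: Comparing Deferred Acceptance, the classic and the adaptive Boston mechanism. arXiv:1406.3327. Numbering refers to the revised version.
- Ortega, J. (2026). Asymptotic equivalence of immediate and deferred acceptance. arXiv:2607.24970.
- Pritchard, G., and M. C. Wilson (2023). Asymptotic welfare performance of Boston assignment algorithms. *Stochastic Systems* 13, 247–270.
- Wilson, L. (1972). An analysis of the stable marriage assignment algorithm. *BIT* 12, 569–575.

# APPENDIX

We use three standard facts.

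- **(F1)** In $u$ draws from a population, with or without replacement, the number of draws of a given type deviates from its mean by $t$ or more with probability at most $2\exp(-2t^2/u)$ (Hoeffding, 1963).
- **(F2)** Draw $N$ independent uniform labels from $h\le m$ values. Any prescribed counts for $k\le h-1$ of the values have probability $O(N^{-k/2})$. Any complete count vector within $O(\sqrt N)$ of the mean has probability $\Theta(N^{-(h-1)/2})$.
- **(F3)** The largest point probability of a hypergeometric distribution tends to zero as its variance tends to infinity.

## A Approximate Conservation of Total Cost

A *residual market* has students $1,\dots,\ell$ in priority order, where $\ell\ge1$, and $d$ schools, where $2\le d\le m$. Its capacities $v_j\ge0$ sum to $\ell$. We define $g$ and $W$ with $d$ in place of $m$, so that (1) remains valid. For a set $S$ of schools and $j\in S$, let $w_j(S)$ be the number of students whose favorite school in $S$ is $j$.

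We consider four procedures: DA, BM, ABM, and ABM′. In round 1 of ABM, students apply to their first choice even if its capacity is zero. ABM′ differs only in that they skip such schools in round 1 as well. For the three Boston procedures, we process applications one at a time, by round and then by priority. Under all four procedures, a student moves down her list and passes a school only if it is full. Superscripts on $c_k$ and $W$ indicate the procedure.

If $x_j$ students rank $j$ first, then no procedure assigns more than $\min(v_j,x_j)$ first choices at $j$. BM and ABM attain this bound at every school. This gives the following observation.

**(∗)** Suppose that under $\psi$ some school admits at least $L$ students who do not rank it first, and fails to admit at least $L$ students who do. Then $c_1^{\mathrm{BM}}=c_1^{\mathrm{ABM}}\ge c_1^\psi+L$.

The *discrepancy* of a set $I$ of students is

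$$\operatorname{disc}(I)=\max_p\Big|\#\{i\in I:P_i=p\}-\frac{|I|}{d!}\Big|,$$

where $p$ ranges over all lists.

**Lemma 1.** *Suppose that two of the procedures, $\varphi$ and $\psi$, assign the same school to each student outside two disjoint intervals $I_1,I_2$. If every subinterval of $I_1$ or $I_2$ has discrepancy at most $\Delta$, then $|W^\varphi-W^\psi|\le C(\Delta+1)$.*

*Proof.* Let $r_p(j)$ be the rank of $j$ in the list $p$, and put

$$\xi_j(p,k)=\mathbf 1\{r_p(j)\le k\}-g(\min(k,r_p(j))).$$

Fix a procedure, let $R_i$ be the rank that student $i$ receives, and let $Y_j=\sum_i\xi_j(P_i,R_i)-v_j$.

At least $v_j$ students have $r_{P_i}(j)\le R_i$, and $g$ is increasing. Hence $Y_j\ge-W$. Equality holds for the school that fills last, because nobody passes it. Therefore $W=-\min_jY_j$, and

$$|W^\varphi-W^\psi|\le\max_j|Y_j^\varphi-Y_j^\psi|.$$

Students outside $I_1\cup I_2$ cancel on the right. It suffices to bound the contribution of $I_1\cup I_2$ to $Y_j$ under one procedure.

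Call a map $R$ from lists to ranks a *stopping rule* if, for each $k$, the first $k$ entries of $p$ determine whether $R(p)=k$. We have

$$\xi_j(p,R(p))=\sum_{k=1}^d\mathbf 1\{R(p)\ge k,\ r_p(j)\ge k\}\Big(\mathbf 1\{r_p(j)=k\}-\frac1{d-k+1}\Big).$$

For a stopping rule and a uniformly random $p$, the $k$th term has mean zero given the first $k-1$ entries. Thus $\sum_p\xi_j(p,R(p))=0$.

Now remove the at most $d$ students who take the last seat of a school. They contribute $O(1)$, and the rest of $I_1\cup I_2$ splits into at most $d+2$ intervals. Within such an interval $J$, all students face the same full schools. Under DA this is immediate. Under the other procedures it holds in each round, both at the start of the round and at their own turn.

Consequently $R_i=R_J(P_i)$ for all $i\in J$, where the stopping rule $R_J$ runs a list against these fixed sets of full schools and stops at rank $d$ at the latest. Since $\xi_j$ is bounded and $\sum_p\xi_j(p,R_J(p))=0$, the contribution of $J$ is at most $C\operatorname{disc}(J)\le C\Delta$ in absolute value. ∎

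Let $\kappa=1/(2\,m!)$ and $0<\varepsilon\le\kappa$. The *irregularity* of a residual market is

$$Z=1+\max_I\big(\operatorname{disc}(I)-\varepsilon|I|\big),$$

where $I$ ranges over the initial and final segments of the priority order, including the empty one. It depends only on the lists, satisfies $Z\ge1$, and has the following properties.

- **(Z1)** Every initial or final segment of length $u$ contains each list at least $\kappa u-Z$ times.
- **(Z2)** Every interval inside such a segment has discrepancy at most $2(\varepsilon u+Z)$.
- **(Z3)** For independent uniform lists, $\Pr[Z\ge t]\le C\exp(-\gamma t)$, uniformly in $\ell$.

The first two are immediate. For (Z3), fact (F1) bounds the probability that a given segment of length $u$ has discrepancy at least $\varepsilon u+t-1$ by $2\,m!\exp(-2\varepsilon^2u-4\varepsilon(t-1))$. We then sum over $u$. The constants in (Z3) depend on $\varepsilon$, which the next lemma fixes as a function of $m$.

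**Lemma 2.** *For sufficiently small $\varepsilon=\varepsilon(m)$ the following holds. Let $\sigma\ge0$ and $u=\lceil(2\sigma+Z+1)/\kappa\rceil$. Suppose that*

- *(a) $c_1^\varphi-c_1^\psi\ge\kappa\sigma-Z$, and*
- *(b) $\varphi$ and $\psi$ assign the same school to each student $i$ with $u<i\le\ell-u$.*

*Then*

$$c_1^\varphi-c_1^\psi-m\,|W^\varphi-W^\psi|\ \ge\ \kappa\sigma/2-CZ. \tag{2}$$

*In particular, if the two assignments are comparable, then $\sigma\le CZ$.*

*Proof.* Lemma 1 and (Z2) give $|W^\varphi-W^\psi|\le C_0(\varepsilon\sigma+Z)$, where $C_0$ does not depend on $\varepsilon$. Choose $\varepsilon$ with $mC_0\varepsilon\le\kappa/2$. The last statement follows from (1). ∎

## B Proof of Theorem 1

Let $\tau$ be the first index such that some school $z$ is ranked first by $q$ of the students $1,\dots,\tau$. Then $q\le\tau\le m(q-1)+1<n$. All three mechanisms give these students their first choices. On the other $\ell=n-\tau$ students, they act as the procedures of the same name in a residual market with $d=m$ and $v_z=0$.

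In this market, let $T_j\in\{1,\dots,\ell\}$ be the student who takes the last seat of $j$ under DA, and put $T_j=0$ if $v_j=0$. Define

$$s=\max_j\min(T_j,\ell-T_j).$$

**Lemma 3.** *For $\varphi\in\{\mathrm{BM},\mathrm{ABM}\}$, the hypotheses of Lemma 2 hold with $\psi=\mathrm{DA}$ and $\sigma=s$.*

*Proof.* (a) We may assume $s\ge1$. Let $j$ attain the maximum. Among the first $s$ students, DA gives $j$ to everyone whose list begins with $z\succ j$. It gives $j$ to none of the last $s$ students. Now apply (Z1) and (∗).

(b) We may assume $\ell>2u$. Let $A=\{j:T_j\le s\}$, and let $B$ consist of the other schools. Both sets are nonempty, and $T_j\ge\ell-s$ for $j\in B$. DA gives every student $i$ with $s<i\le\ell-s$ her favorite in $B$. In particular, $w_j(B)\le v_j+2s$ for $j\in B$.

By (Z1), the first $u$ students contain every list more than $2s$ times, and so do the last $u$. Each school in $A$ has at most $s$ seats. Under $\varphi$, all of $A$ is therefore full once the first $u$ students have applied in round 1.

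Let $j$ be the first school in $B$ to fill under $\varphi$. Until then nobody has passed a school in $B$, so all $v_j$ students admitted to $j$ have $j$ as their favorite in $B$. At most $2s$ students with this favorite are left out. Hence $j$ admits some student $i^*$ among the last $u$ whose list begins with all of $A$, followed by $j$. She is admitted in round $|A|+1$ under BM, and in round 2 under ABM.

A student $i$ with $u<i\le\ell-u$ is not admitted to $A$. She reaches her favorite in $B$ in that round at the latest, and she has priority over $i^*$. She therefore arrives while all of $B$ is open, and receives the same school as under DA. ∎

To use the smallness of $s$, associate with each profile the partition

$$A=\{j:T_j\le s\text{ and }T_j<\ell\},\qquad B=\text{the other schools}.$$

Then $z\in A$, the set $B$ is nonempty, and $T_j\ge\ell-s$ for $j\in B$. Moreover $v_j\le s$ for $j\in A$. All but at most $2s$ residual students receive their favorite in $B$ under DA, so $|w_j(B)-v_j|\le2s$ for $j\in B$. In terms of the original market:

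- **(i)** Each $j\in A$ is ranked first by between $q-s$ and $q$ of the first $\tau$ students.
- **(ii)** Each $j\in B$ satisfies $|N_j-q|\le2s$. Here $N_j$ counts the students up to $\tau$ who rank $j$ first, together with the students after $\tau$ whose favorite in $B$ is $j$.

**Step 1 (upper bound).** By Lemmas 2 and 3, comparability implies $s\le CZ$. Fix a partition $(A,B)$ into nonempty sets. Discard the event that fewer than $q/(2m)$ of the first $q$ students have their first choice in $B$. Its probability is exponentially small.

For an integer $t\ge1$, we bound the probability that the associated partition is $(A,B)$, that $t\le Z<t+1$, and that $s\le Ct$. On this event $\tau$ equals $\tau_A$, the first time at which a school in $A$ has been ranked first $q$ times. We reveal the profile in three stages.

1. For each student up to $\tau_A$, reveal her first choice if it lies in $A$, and otherwise only that it lies in $B$. The first choices in $A$ form a sequence of independent uniform labels, which we extend if necessary. At most $|A|q$ of them occur by time $\tau_A$. So (i) requires each school in $A$ to occur at least $q-Ct$ times among the first $|A|q$ labels. By (F2), this has probability $O((t/\sqrt n)^{|A|-1})$.
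2. Reveal the lists after $\tau_A$. They are independent and uniform, so their irregularity is at least $t$ with conditional probability $O(\exp(-\gamma t))$.
3. Reveal the remaining first choices. There are at least $q/(2m)$ of them, and they are independent and uniform on $B$. By (F2), condition (ii) has conditional probability $O((t/\sqrt n)^{|B|-1})$.

The product is $O(t^{m-2}\exp(-\gamma t)\,n^{-(m-2)/2})$. Summing over $t$ and over partitions gives the upper bound.

**Step 2 (lower bounds).** Fix a partition $(A,B)$ with $A\neq\emptyset$ and $h=|B|\in\{2,3\}$. Impose the following conditions on the first $n-h$ students.

- At least $|A|q$ of them have their first choice in $A$.
- The first $|A|q$ such students rank each school of $A$ first exactly $q$ times.
- Among the other $h(q-1)$ students, whom we call *ordinary*, each school of $B$ is the favorite in $B$ of exactly $q-1$.

For a uniform list, the favorite in $A$, the favorite in $B$, and the event that the first choice lies in $A$ are independent. The first condition has probability tending to $1/2$. By (F2), all three hold with probability

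$$\Theta\big(n^{-(|A|-1)/2}\,n^{-(|B|-1)/2}\big)=\Theta(n^{-(m-2)/2}).$$

Prescribing the last $h$ lists costs only a constant factor. In these lists, a set stands for its elements in a fixed order.

Under DA, the students in the second condition fill $A$, and the ordinary students receive their favorites in $B$. This leaves one seat at each school of $B$. The same holds under a Boston mechanism, provided that at most one of the last $h$ students applies to $B$ before all ordinary students have done so. Ordinary students apply to $B$ by round $|A|+1$ of BM and by round 2 of ABM, so the proviso holds in both constructions below.

For part 1, take $B=\{a,b\}$ and

$$P_{n-1}:A\succ a\succ b,\qquad P_n:a\succ A\succ b.$$

DA gives these students the ranks $(m-1,m)$, while BM and ABM give them $(m,1)$. Both Boston mechanisms strictly rank dominate DA.

For part 2, take $B=\{a,b,c\}$ and $z\in A$. The set $A'=A\setminus\{z\}$ is nonempty because $m\ge5$. Let

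$$P_{n-2}:A\succ a\succ b\succ c,\qquad P_{n-1}:A'\succ a\succ b\succ z\succ c,\qquad P_n:A\succ b\succ c\succ a.$$

DA assigns $(a,b,c)$, with ranks $(m-2,m-2,m-1)$. Under ABM, all three are rejected in round 1 and apply to $a,a,b$ in round 2. They receive $(a,c,b)$, with ranks $(m-2,m,m-2)$. Thus DA strictly rank dominates ABM. ∎

## C Proof of Theorem 2

At the start of round $k$ of BM, every unassigned student has been rejected by her top $k-1$ schools. If only $k-1$ schools are full, then her $k$th choice is her best open school. Hence BM and ABM agree until the first round $r$ that starts with an unassigned student and at least $r$ full schools. Let $O$ be the set of schools open at that point. If there is no such round, or if $|O|=1$, the two assignments coincide. Otherwise we say that the mechanisms *split at $(r,O)$*. In that case $r\ge2$ and $2\le|O|\le m-r$.

At a split, each unassigned student has $d=m-r+1$ schools left on her list, namely $O$ and $d-|O|\ge1$ full schools. For each student, rename these full schools as a common set of schools of capacity zero, in the order of a fixed numbering. We obtain a residual market in which BM continues as BM, ABM continues as ABM′, and all ranks are shifted by $r-1$.

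Lemmas 4–6 concern such a market. The schools with positive capacity form $O$, and $z$ denotes a school of capacity zero. For $j\in O$, put

$$\sigma_j=\min(v_j,\ w_j(O)-v_j).$$

**Lemma 4.** *For each $j\in O$, we have $c_1^{\mathrm{BM}}-c_1^{\mathrm{ABM}'}\ge\kappa\sigma_j-Z$.*

*Proof.* We may assume $\sigma_j\ge1$. In round 1 of ABM′, school $j$ accepts the first $v_j$ of its $w_j(O)$ applicants. It thus accepts every applicant among the first $\sigma_j$ students, including those whose lists begin with $z\succ j$. It rejects every applicant among the last $\sigma_j$ students. Apply (Z1) and (∗). ∎

**Lemma 5.** *Let $O=\{a,b\}$, labeled so that $w_a(O)\ge v_a$. Then ABM′ does not strictly rank dominate BM. If the two are comparable, then $\sigma_a\le CZ$.*

*Proof.* Since $w_b(O)\le v_b$, no student who prefers $b$ reaches $a$ while it is open. Both procedures therefore fill $a$ with students who prefer $a$, and give $b$ to everyone else. ABM′ selects by priority. BM selects by the rank of $a$, and then by priority.

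Suppose that the selections differ. Let $k$ be the best rank of $a$ among the students selected only by BM. Under ABM′ these students receive $b$, at ranks worse than $k$. A student selected only by ABM′ has priority over all of them but is passed over by BM, so she ranks $a$ worse than $k$. Hence $c_k^{\mathrm{BM}}>c_k^{\mathrm{ABM}'}$, which proves the first statement.

For the second, apply Lemma 2 with $\sigma=\sigma_a$. Hypothesis (a) is Lemma 4. For (b), assume $\ell>2u$. If $\sigma=v_a$, the first $u$ students include at least $v_a$ who rank $a$ first. Both procedures then select only among the first $u$. If $\sigma=w_a(O)-v_a$, the last $u$ students include at least $\sigma$ whose lists end with $a\succ b$. The $\sigma$ students who prefer $a$ but are not selected then lie among the last $u$ under both procedures. ∎

**Lemma 6.** *Let $|O|\ge3$ and $\eta\ge0$. Suppose that $c_k^{\mathrm{BM}}-c_k^{\mathrm{ABM}'}\le\eta$ for $k=1,2$. Then for at least two schools $j\in O$, the capacity $v_j$ is within $C(\eta+Z)$ of the set $\{0\}\cup\{w_j(S):j\in S\subseteq O\}$.*

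*Proof.* Let $\eta_1=(\eta+Z)/\kappa$, and call $j\in O$ *small* if $v_j\le\eta_1$. By Lemma 4, every other school in $O$ has $v_j\ge w_j(O)-\eta_1$. If two schools are small, we are done. If none is small, then $|v_j-w_j(O)|\le m\eta_1$ for all $j\in O$, because the $v_j$ and the $w_j(O)$ both sum to $\ell$.

So let $y$ be the only small school, and put $B=O\setminus\{y\}$. Let $u$ be the least integer with

$$\kappa u>\eta+Z+(m+1)\eta_1,$$

and let $\eta_2=u+\eta_1\le C(\eta+Z)$. If some $j\in B$ has $v_j\le w_j(O)+\eta_2$, then $y$ and $j$ are as required. If all $j\in B$ have $v_j\ge w_j(B)-\eta_2$, then $|v_j-w_j(B)|\le m\eta_2$ for all $j\in B$, because $\sum_{B}v_j\le\ell=\sum_Bw_j(B)$. It remains to exclude the case

$$v_j>w_j(O)+\eta_2\ \text{ for all }j\in B,\qquad v_a<w_a(B)-\eta_2\ \text{ for some }a\in B.$$

In this case no school of $B$ fills in round 1 of either procedure. For $j\in B$, let $H_j$ be the set of students who rank $j$ first, or who rank $j$ second after a school outside $B$. BM assigns at least $\min(v_j,|H_j|)-v_y$ top-2 choices at $j$. ABM′ assigns at most $\min(v_j,|H_j|)$ top-2 choices at $j$, and at most $v_y$ at $y$.

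We improve the bound at $a$. Since $v_y<w_y(O)$, school $y$ fills in round 1 of ABM′. In round 2, school $a$ has $v_a-w_a(O)>u$ free seats and at least $w_a(B)-w_a(O)-v_y$ applicants, so it rejects more than $u$ of them. It therefore accepts all round-2 applicants among the first $u$ students and rejects all those among the last $u$.

By (Z1), at least $\kappa u-Z-v_y$ students with lists beginning $y\succ z\succ a$ receive $a$ at rank 3. Also, at least $\kappa u-Z$ students with lists beginning $y\succ a$ belong to $H_a$ but do not receive $a$. Hence ABM′ assigns at most $\min(v_a,|H_a|)-(\kappa u-Z-v_y)$ top-2 choices at $a$. Summing over schools gives

$$c_2^{\mathrm{BM}}-c_2^{\mathrm{ABM}'}\ge\kappa u-Z-(|B|+2)v_y>\eta,$$

a contradiction. ∎

**Step 1 (upper bounds).** Fix $(r,O)$ with $r\ge2$ and $2\le|O|\le m-r$. In the *pooled process*, we run $r-1$ rounds of BM with unlimited capacities in $O$. Lists are revealed entry by entry, except that when a student applies to $O$ we hide which school she has chosen. Afterwards we reveal the remaining lists of the $\ell$ unassigned students.

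After renaming, these lists are independent and uniform given $\ell$. Given everything revealed, the hidden choices are independent and uniform on $O$. Let $v_j$ be $q$ minus the number of hidden choices of $j$. If the mechanisms split at $(r,O)$, then these lists and capacities form the residual market.

Outside an event of exponentially small probability, there are at least $n/m$ hidden choices. By (F2), a prescribed value of one $v_j$ then has conditional probability $O(n^{-1/2})$. If $|O|\ge3$, prescribed values of two of them have conditional probability $O(n^{-1})$. The quantities $Z$ and $w_j(S)$ depend only on what has been revealed. We can now bound the probability of a split at $(r,O)$ together with each of the following events.

- *$|O|=2$ and the assignments are comparable.* By Lemma 5, some $v_j$ is within $CZ$ of $0$ or of $w_j(O)$. The probability is $O(\mathbb E[Z]/\sqrt n)=O(n^{-1/2})$. In this case ABM never strictly dominates.
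- *$|O|\ge3$ and ABM weakly dominates BM.* Lemma 6 applies with $\eta=0$. The probability is $O(\mathbb E[Z^2]/n)=O(n^{-1})$.
- *$|O|\ge3$ and the assignments are comparable.* Let $\Delta$ be the largest discrepancy of an interval of residual students. By Lemma 1 and (1), Lemma 6 applies with $\eta=C(\Delta+1)$. Doob's $L^2$ inequality gives $\mathbb E[\Delta^2\mid\ell]\le C\ell$. Moreover, $\ell$ is at most the number of rejections in round 1, whose mean is $O(\sqrt n)$. The probability is $O(\mathbb E[(\Delta+Z)^2]/n)=O(n^{-1/2})$.

Summing over $(r,O)$ gives both upper bounds.

**Step 2 (lower bound for BM).** Let $m\ge4$ and $B=\{a,b\}$. Let $A$ consist of the other schools, and fix $z\in A$. Require each school in $A$ to be ranked first by at least $q$ of the first $n-2$ students. By the central limit theorem, this has probability $\Omega(1)$. Then $A$ fills in round 1. Require also that exactly $q-1$ of the other $2q-2$ of these students prefer $a$ to $b$. This has conditional probability $\Theta(n^{-1/2})$. Finally, let

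$$P_{n-1}:A\succ a\succ b,\qquad P_n:z\succ a\succ A\setminus\{z\}\succ b.$$

As in Appendix B, the $2q-2$ students receive their favorites in $B$ under both mechanisms. Under ABM, the last two students both apply to $a$ in round 2 and receive ranks $(m-1,m)$. Under BM, student $n$ takes a seat at $a$ in round 2, and the ranks are $(m,2)$. Since $m-1>2$, BM strictly rank dominates ABM.

**Step 3 (lower bound for ABM).** Let $m\ge5$, $O=\{y,a,b\}$, and $r=m-3$. Call the other schools $z_1,\dots,z_r$.

We first show that the pooled process has the following course with probability $\Omega(1)$: school $z_k$ fills in round $k$ for each $k\le r-1$, school $z_r$ also fills in round $r-1$, and $\ell=\Theta(\sqrt n)$. Put $\lambda_1=1$ and $\beta_1=-1$. For $2\le k\le r-1$, put

$$\lambda_k=\frac{\lambda_{k-1}}{2(m-k+1)},\qquad\beta_k=2(\lambda_2+\dots+\lambda_k)-\lambda_k,$$

and let $\beta_r=\beta_{r-1}$. Fix $\theta>0$. By the central limit theorem, with probability $\Omega(1)$ each $z_k$ is ranked first by a number of students within $\theta\sqrt n$ of $q-\beta_k\sqrt n$. Condition on this event.

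The following counts hold by induction, with probability tending to one and with errors at most $C\theta\sqrt n$. Round $k$, for $2\le k\le r-1$, starts with $\lambda_{k-1}\sqrt n$ unassigned students, all rejected by $z_1,\dots,z_{k-1}$. By the law of large numbers, each other school receives $2\lambda_k\sqrt n$ applications. For $k\le l\le r-1$, school $z_l$ starts this round with

$$\big(2(\lambda_k+\dots+\lambda_l)-\lambda_l\big)\sqrt n$$

free seats. So $z_k$ rejects $\lambda_k\sqrt n$ students, while $z_l$ stays open for $l>k$. School $z_r$ behaves like $z_{r-1}$, and $2\lambda_{r-1}\sqrt n$ students remain at the end. A sufficiently small $\theta$ gives the desired course.

The remaining lists are uniform orders of $z,y,a,b$. With probability $1/4$, the first residual student ranks $y$ first. Assume this, and consider the capacities

$$v_y=1,\qquad v_a=w_a(O),\qquad v_b=\ell-1-v_a. \tag{3}$$

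They satisfy $v_b\ge w_b(O)$, and they are positive with probability tending to one. Let $U_z$ be the set of students whose lists begin with $z\succ a$. Let $U_y$ be the set of students, other than the first, whose lists begin with $y\succ a$.

Both procedures give $y$ to the first student, and $a$ to everyone who ranks it first. ABM′ gives the remaining seats of $a$ to $U_z$. BM gives them to the first $|U_z|$ members of $U_z\cup U_y$. Everyone else receives $b$. With probability tending to one, some member of $U_y$ precedes some member of $U_z$, so that the two selections differ.

Condition on the first two entries of all residual lists, which determine (3) and both selections. Suppose that each procedure selects $f\ge1$ students whom the other does not. Among these $2f$ students, each procedure gives $a$ at rank 2 to its own $f$, and $b$ to the other $f$. Their ranks of $b$ are independent and uniform on $\{3,4\}$. Hence ABM′ strictly rank dominates BM exactly when one $\mathrm{Bin}(f,1/2)$ variable exceeds an independent copy. This has probability at least $1/4$.

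Finally, the $3q-\ell$ hidden choices must produce the capacities (3). The required counts $q-v_j$ are within $O(\sqrt n)$ of their means, so by (F2) they have conditional probability $\Omega(1/n)$. When they occur, the mechanisms split at $(r,O)$ and ABM strictly rank dominates BM. ∎

## D Proof of Theorem 3

For a fixed profile, let $q+e_j$ be the number of students who rank $j$ first, so that $\sum_je_j=0$. Let $D=\max_je_j$ and $e_j^+=\max(e_j,0)$. Unless stated otherwise, probabilities now refer to the lottery.

### Part 1

Suppose that the statement fails. Then for some $\varphi\in\{\mathrm{BM},\mathrm{ABM}\}$ there is a sequence of $\delta$-uniform profiles, with $n\to\infty$, $\delta\to0$, and $D\ge1$, at which $\varphi^{\mathbb U}$ and $\mathrm{DA}^{\mathbb U}$ are comparable. Note that $D=o(n)$.

For each priority order, define $\tau,z,\ell,s,Z$ as in Appendix B. Put $G=c_1^\varphi-c_1^{\mathrm{DA}}\ge0$ and $V=W^\varphi-W^{\mathrm{DA}}$. By (1),

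$$\mathbb E[G]\le m\,|\mathbb E[V]|. \tag{4}$$

For every school $j$, at least $e_j$ residual students rank $j$ first, and exactly $e_z\le D$ rank $z$ first. The first fact gives $\ell\ge D$. By the second, if $\ell\ge u\ge4mD$, then some school is ranked first by at most $u/(4m)$ of the last $u$ students. Each school is eventually ranked first by at least $n/(2m)$ students in total, so (F1) gives

$$\Pr[\ell\ge u]\le C\exp(-\gamma u)\quad\text{for }u\ge4mD. \tag{5}$$

After passing to a subsequence, either the vector $e$ is constant or $D\to\infty$.

**Case 1 ($e$ is constant).** The number $\ell$ is the least one such that, for every $j$, more than $e_j$ of the last $\ell+1$ students rank $j$ first. The capacity $v_j$ is the number of the last $\ell$ students who rank $j$ first, minus $e_j$. So $G$ and $V$ are determined by $e$ and the last $\ell+1$ lists, and both are $O(\ell)$.

For each fixed $u$, the last $u$ lists converge in distribution to independent uniform lists. By (5), $\mathbb E[G]$ and $\mathbb E[V]$ therefore converge to limits $G_\infty$ and $V_\infty$. These limits are the same for every sequence of profiles with this vector $e$ and with $\delta\to0$. We show that $G_\infty>0$ and $V_\infty=0$, contradicting (4).

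*The limit $G_\infty$ is positive.* Choose a school $a$ with $e_a=D$. Since $m\ge3$ and the $e_j$ sum to zero, some $b\ne a$ has $e_b>-D$. With probability bounded away from zero, the priority order ends with:

- $D$ students whose lists begin with $a\succ b$, followed by
- $e_b^++1$ students who rank $b$ first, followed by
- $e_j^+$ students who rank $j$ first, for each other school $j$.

Under DA all earlier students receive their first choices. They fill $a$ and leave $1+\max(-e_b,0)\le D$ seats at $b$. These seats go to students who rank $a$ first, so $G\ge1$ by (∗).

*The limit $V_\infty$ is zero.* Draw the profile uniformly from those with the given vector $e$. Its list frequencies converge in probability to $1/m!$, and $\mathbb E[V]$ is uniformly bounded by (5). Hence the mean of $V$ over both profile and lottery converges to $V_\infty$. We show that this mean is zero.

Fix the priority order and all first choices. Run DA in its deferred acceptance form, with a simultaneous first round and then one application at a time. This does not change its outcome (McVitie and Wilson, 1971). Under ABM, count each skipped school as a rejected application. After round 1, both mechanisms have accrued cost $n/m$ and have the same free seats.

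Consider a later application by a student who has made $k$ applications before. It adds $1/(m-k)$ to the total cost. She has not yet applied to any school with a free seat, so it reaches each such school with conditional probability $1/(m-k)$. Suppose that $o$ schools have free seats, and sum over the applications until the next seat is filled. For each of these schools, the probability that it fills that seat equals the expected cost accrued. Both therefore equal $1/o$. By induction, the expected total cost depends only on the free seats after round 1. It is thus the same under $\varphi$ and DA.

**Case 2 ($D\to\infty$).** We first show that $\mathbb E[Z]=O(1)$. Given the first $\tau$ students, the residual students are in uniformly random order. If their discrepancy is at most $\varepsilon\ell/2$, then the proof of (Z3), with $\varepsilon/2$ in place of $\varepsilon$, bounds the conditional mean of $Z$. Otherwise we use $Z\le\ell+1$. This case contributes at most

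$$\sum_u(u+1)\Pr[\text{the last $u$ students have discrepancy above }\varepsilon u/2],$$

which is $O(1)$ by (F1) once $\delta\le\varepsilon/4$.

By Lemma 3, inequality (2) holds with $\sigma=s$ for every priority order. Taking expectations and using (4) gives $\mathbb E[s]=O(1)$. We obtain a contradiction by showing that $\Pr[s\le t]\to0$ for every fixed integer $t$.

By (5), (Z1), and $\ell\ge D$, with probability tending to one we have $\ell\le4mD$, and every list occurs at least $\kappa D/2$ times among the residual students. In that event

$$\kappa D/2\le e_z\le D,\qquad\kappa D/2\le\ell-e_z\le4mD. \tag{6}$$

There are boundedly many possibilities for $z$ and the associated partition $(A,B)$, so fix one of them. On the corresponding event, $\tau$ is the position of the $q$th student who ranks $z$ first. In what follows we use this as the definition of $\tau$, with $\ell=n-\tau$. Whether (6) holds then depends only on the set of positions of the students who rank $z$ first. Since $m\ge3$, one of the following applies.

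- *$|A|\ge2$.* Take $j\in A\setminus\{z\}$, and condition on that set of positions. The number of students after $\tau$ who rank $j$ first is hypergeometric. Its sample size is $\ell-e_z$, and its success fraction tends to $1/(m-1)$. If $s\le t$, condition (i) confines it to $t+1$ values.
- *$|B|\ge2$.* Take $j\in B$, and condition on the position of every student who does not rank $z$ first. Consider the last $e_z$ students who do rank $z$ first. Up to a known constant, $N_j$ is the number of them whose favorite in $B$ is $j$. This is hypergeometric with sample size $e_z$ and success fraction tending to $1/|B|$. If $s\le t$, condition (ii) confines it to $4t+1$ values.

In both cases the population has size $\Theta(n)$. Under (6), the sample size tends to infinity and is $o(n)$, so the variance tends to infinity. By (F3), $\Pr[s\le t]\to0$. This completes the proof of part 1.

### Part 2

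Decrease $\delta$ so that every list occurs at least $\sum_je_j^+$ times in a $\delta$-uniform profile. This sum is the number of rejections in round 1, so it bounds the number $\ell$ of students at any split.

If no priority order leads to a split, then $\mathrm{BM}^{\mathbb U}(P)=\mathrm{ABM}^{\mathbb U}(P)$. Otherwise, let $r$ be the earliest round of a split over all priority orders. Every priority order satisfies $c_r^{\mathrm{BM}}\ge c_r^{\mathrm{ABM}}$. Indeed, equality holds if it has no split in round $r$, and otherwise BM maximizes the number of first choices in the residual market.

Take an order with a split at $(r,O)$. Exchanging two students whose lists agree in the first $r-1$ entries preserves the first $r-1$ rounds, position by position. Every list occurs at least $\ell$ times, so such exchanges can produce any desired lists in the residual market.

Choose $a\in O$ and a school $z$ of capacity zero. Let the first $\ell-1$ residual lists begin with $z\succ a$, and let the last begin with $a$. Since $1\le v_a\le\ell-1$, BM assigns one first choice in the residual market and ABM′ assigns none. For this priority order, $c_r^{\mathrm{BM}}>c_r^{\mathrm{ABM}}$. The inequality therefore remains strict after averaging over the lottery, and $\mathrm{ABM}^{\mathbb U}(P)$ does not rank dominate $\mathrm{BM}^{\mathbb U}(P)$. ∎
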